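# TWO PROJECTIONS CAN MAKE SPARSE BINARY TOMOGRAPHY NP-COMPLETE, WITH AN APPLICATION TO THE RELAXED CQ ALGORITHM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Prompted by the tomographic application of the relaxed CQ algorithm of Gibali, Mai and Vinh [10], we determine the complexity of reconstructing a binary $N\times N$ image when rays weight pixels by intersection length. The angles are fixed rational multiples of $\pi$, and the ray spacing is fixed, rational and at most one pixel. The problem is polynomial for one projection, and for two projections at multiples of $45^\circ$. It is NP-complete in every other case, for example at $0^\circ$ and $30^\circ$. Unless P = NP, no polynomial-time method always finds a binary image that fits consistent data to within $N^{-\varepsilon}$ per ray in the hard two-projection cases, or to within a small constant for three or more projections. The relaxed CQ algorithm followed by rounding attains a constant error.

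## 1. Introduction.

This paper deals with binary reconstruction in parallel-beam tomography. An image is a vector indexed by the $n=N^2$ unit pixels of a square, and a projection is a family of parallel, equidistant rays. The entry $M_{rp}$ of the system matrix is the length of ray $r$ inside pixel $p$. Given data $b$, one seeks $u$ with

$$Mu=b,\qquad u\in\{0,1\}^n. \tag{1}$$

Gibali, Mai and Vinh [10, Section 5.2] relax (1) to the split feasibility problem

$$u\in C:=\{x\in[0,1]^n:\|x\|_1\le K\},\qquad Mu\in Q:=\{b\}, \tag{2}$$

and solve it by an inertial relaxed CQ algorithm. They motivate the relaxation by stating that (1) is NP-complete when there are more than two projections.

That threshold is known for the *lattice* model, in which one counts points on every lattice line of some rational directions. There, two directions give a flow problem (Gale [8], Ryser [14]). Three or more give an NP-complete problem (Gardner, Gritzmann and Prangenberg [9]; see also Irving and Jerrum [12]). Hardness for two directions is known when further structure is imposed, such as several colours [7], tiles [6] or noisy block constraints [1]. Batenburg [2] extended the flow method to two strip projections, using a grid adapted to the strips.

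These results do not classify (1). At an angle such as $30^\circ$, which is illustrated in [10], rays do not follow lattice lines, and the number of distinct weights grows with $N$. This leads to the following question.

**Question 1.** For which angles is (1) hard, and how much more accurately can a polynomial-time method solve it than the relaxed CQ algorithm does?

For fixed angles in $\pi\mathbb Q$ and a fixed rational spacing of at most one pixel, we prove the following.

- Problem (1) is polynomial for one projection, and for two projections at multiples of $45^\circ$. Otherwise it is NP-complete (Theorem 4.4). So for the matrix of [10], hardness already begins at two projections.
- In the hard cases, it is NP-hard to reach error $N^{-\varepsilon}$ per ray with two projections, or a small constant error with three or more. This holds for images with a known number $K\le N^\varepsilon$ of nonzero pixels (Theorem 4.2).
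- The algorithm of [10], followed by Beck–Fiala rounding, reaches a constant error (Theorem 5.2).

The hardness results also hold for any two or more algebraic directions that include an irrational slope. To our knowledge, no such classification was known for the intersection-length model.

The main observation concerns a ray of irrational slope that clips small corners off several pixels. The clipped lengths depend affinely on the positions of the pixels. The ray therefore records both how many of them are occupied and the sum of their positions.

Section 2 fixes the model and lists the tools. Section 3 embeds combinatorial arrays into images, and Section 4 derives the complexity theorems. Section 5 treats the relaxed CQ algorithm.

## 2. Preliminaries.

**Definition 2.1.** A *geometry* consists of distinct angles $\varphi_1,\dots,\varphi_m\in[0,\pi)$ with algebraic sines and cosines, a rational spacing $d\in(0,1]$, and real algebraic offsets $o_1,\dots,o_m$. Put $\nu_s=(\cos\varphi_s,\sin\varphi_s)/d$. For $j\in\mathbb Z$, the *ray* $(s,j)$ is the line $\langle x,\nu_s\rangle=j+o_s$. The *pixel* $p\in\mathbb Z^2$ is the square $p+[0,1)^2$. A ray *meets* a pixel if their intersection has positive length.

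For even $N$, the image consists of the pixels in $\{-N/2,\dots,N/2-1\}^2$, and $b$ is indexed by the rays that meet them. The experiments in [10] use about $\sqrt2N$ rays per projection, so their spacing is close to $1$.

The geometry is fixed, and constants may depend on it. The input is $(N,b)$. The entries of $b$ lie in the number field generated by the geometry and are given by rational coordinates in a fixed basis. Arithmetic and comparisons in this field take polynomial time, so solvability of (1) is in NP.

We call direction $s$ *axial* if $\varphi_s\in\{0,\pi/2\}$, and *diagonal* if $\varphi_s\in\{\pi/4,3\pi/4\}$. We call it *irrational* if $\langle v,\nu_s\rangle\ne0$ for all nonzero $v\in\mathbb Z^2$. If it is not irrational, the group $\langle\mathbb Z^2,\nu_s\rangle$ is discrete.

The intersection lengths have the form

$$M_{(s,j),p}=T_s(j-\langle p,\nu_s\rangle). \tag{3}$$

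For an axial direction, $T_s$ is the indicator of a half-open interval of length $1/d\ge1$. Otherwise $T_s$ is a continuous trapezoid or triangle function, positive on an open interval of length $\|\nu_s\|_1>1$.

**Lemma 2.2.** Put $D=\max_s\|\nu_s\|_1$ and $\Delta=\sqrt2\,m\lceil1/d\rceil$.

1. If a ray of direction $s$ meets both $p$ and $p'$, then $|\langle p-p',\nu_s\rangle|\le D$.
2. There is $\omega>0$ such that every pixel is met with length at least $\omega$ by some ray of each direction.
3. Every column sum of $M$ is at most $\Delta$.

*Proof.* Item 1 follows from (3). For item 2, the function $\tau\mapsto\max_jT_s(j-\tau)$ is positive, continuous and periodic.

For item 3, let $a=\max\{|\cos\varphi_s|,|\sin\varphi_s|\}\in[1/\sqrt2,1]$. Then $T_s$ is an average of translates of a box function of height $1/a$ and width $a/d$. Each translate has sum at most $\sqrt2\lceil1/d\rceil$ over the integers. ∎

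**Lemma 2.3.** ([5] for items 1–3, [13] for item 4)

1. (Dirichlet) For reals $y_1,\dots,y_r$ and an integer $H\ge1$, there is an integer $1\le k\le H^r$ such that every $ky_i$ is within $1/H$ of an integer.
2. (Weyl) If $\nu\in\mathbb R^2\setminus\mathbb Q^2$, then $\langle p,\nu\rangle$ is equidistributed modulo $1$ as $p$ ranges over growing squares in $\mathbb Z^2$.
3. (Liouville) If $\nu$ has algebraic coordinates, there is $c$ such that $|\langle v,\nu\rangle|\ge(2|v|)^{-c}$ whenever $v\in\mathbb Z^2$ and $\langle v,\nu\rangle\neq0$.
4. If $\varphi\in\pi\mathbb Q$, then $\sin\varphi$ and $\cos\varphi$ are algebraic. If moreover $\varphi$ is not a multiple of $\pi/4$, then $\tan\varphi$ is irrational.

**Lemma 2.4.** Given a direction $t$, an integer $\Lambda\ge1$ and a rational $\delta\in(0,1]$, there is $g\in\mathbb Z^2$ with

$$\Lambda\le|g|=O(\Lambda\delta^{-m-2}),\qquad|\langle g,\nu_t\rangle|\le\delta,\qquad\operatorname{dist}(\langle g,\nu_s\rangle,\mathbb Z)\le\delta\quad\text{for all }s.$$

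It can be found by testing $O(\delta^{-m-2})$ candidates.

*Proof.* Let $y=2\Lambda(-\sin\varphi_t,\cos\varphi_t)$ and $H=\lceil3/(d\delta)\rceil$. Apply Dirichlet's theorem to the two coordinates of $y$ and the $m$ numbers $\langle y,\nu_s\rangle$. The lattice point $g$ nearest to $ky$ satisfies $|g-ky|\le\sqrt2/H$. Since $\langle y,\nu_t\rangle=0$ and $|\nu_s|=1/d$, the bounds follow. ∎

**Lemma 2.5.** The following problems are NP-complete.

1. ([15]) Satisfiability of a CNF formula in which every clause has three distinct variables and every variable occurs at most four times.
2. ([11]) Given $3r$ distinct positive integers in unary, with sum $rB$, decide whether they can be split into $r$ triples of sum $B$.

## 3. The embedding of arrays into images.

### 3.1. The construction.

Write $[L]=\{1,\dots,L\}$. An *$s$-line* of an $m$-dimensional array is obtained by fixing all coordinates except the $s$-th.

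A *count instance* assigns a number $\kappa(\ell)\in\{0,1,2,3\}$ to every line $\ell$ of $[L]^m$. A solution is a set $X\subseteq[L]^m$ with $|X\cap\ell|=\kappa(\ell)$ for all $\ell$. A *moment instance* also assigns an integer $0\le\mu(\ell)\le\kappa(\ell)L$ to every $1$-line, and requires $\sum_{a\in X\cap\ell}a_1=\mu(\ell)$.

In this section $m\ge2$, and one of the following holds:

- **(H1)** direction $1$ is irrational;
- **(H2)** direction $1$ is diagonal and direction $2$ is axial.

In both cases $\nu_1\notin\mathbb Q^2$. Moment instances are considered only under (H1).

We first choose a pixel from which one ray clips a very small corner. Let $\mathcal V$ be the finite set of $v\in\mathbb Z^2$ with $0<|\langle v,\nu_1\rangle|\le D$ and $|\langle v,\nu_2\rangle|\le D$.

**Lemma 3.1.** There are a pixel $p_0$, an integer $j_0$, a number $\beta>0$ and finitely supported functions $W_s,V_s$ on $\mathbb Z$, with $W_s\ge0$, $W_1(j_0)>0$ and $V_1(j_0)\ne0$, such that

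$$\beta|V_s(i)|\le\tfrac1{100}\min\{W_s(i),\omega\}\quad\text{for all }s,i, \tag{4}$$

and the following holds. If a pixel $p$ satisfies $\langle p-p_0,\nu_s\rangle=k+\xi$ with $k\in\mathbb Z$ and $|\xi|\le\beta$, then

$$M_{(s,k+i),p}=W_s(i)+\xi V_s(i)\quad\text{for all }i. \tag{5}$$

If in addition $s=1$, then

$$M_{(1,k+j_0),\,p+v}\in\{0\}\cup[10W_1(j_0),\infty)\quad\text{for all }v\in\mathcal V. \tag{6}$$

*Proof.* Let $(\tau_0,\tau_1)$ be the interval on which $T_1>0$, and let $\sigma>0$ be the right derivative of $T_1$ at $\tau_0$.

For $v\in\mathcal V$, the point $\tau=\tau_0-\langle v,\nu_1\rangle$ differs from $\tau_0$. If $\tau\in(\tau_0,\tau_1)$, then $T_1(\tau+\zeta)$ stays bounded away from zero as $\zeta\downarrow0$. Otherwise it vanishes for all small $\zeta>0$. Hence there is $\zeta_0>0$ such that, for $0<\zeta<2\zeta_0$ and $v\in\mathcal V$,

$$T_1(\tau_0+\zeta)=\sigma\zeta,\qquad T_1(\tau_0+\zeta-\langle v,\nu_1\rangle)\in\{0\}\cup[10\sigma\zeta_0,\infty).$$

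By Weyl's theorem, the pixels $p$ for which some $j-\langle p,\nu_1\rangle$ lies in $(\tau_0,\tau_0+\zeta_0)$ have positive density. For $\nu_s\notin\mathbb Q^2$, those for which some $j-\langle p,\nu_s\rangle$ is a breakpoint of $T_s$ have density zero. Choose $p_0$ in the first set and outside the others, and let $j_0$ be the corresponding integer.

Put $W_s(i)=T_s(i-\langle p_0,\nu_s\rangle)$. If $\nu_s\notin\mathbb Q^2$, put $V_s(i)=-T_s'(i-\langle p_0,\nu_s\rangle)$. Since $T_s$ is nonnegative and affine near these points, $W_s(i)=0$ implies $V_s(i)=0$. If $\nu_s\in\mathbb Q^2$, put $V_s=0$; in this case a small $\beta$ forces $\xi=0$. As $0<W_1(j_0)<\sigma\zeta_0$, every sufficiently small $\beta$ gives (4)–(6). ∎

Use Lemma 2.4 with $\Lambda=1$ to fix vectors $h_1,\dots,h_m$. Take $\delta\le\beta/(2m)$ so small that $\chi_t:=\langle h_t,\nu_t\rangle$ vanishes whenever direction $t$ is not irrational. For irrational directions $\chi_t\ne0$. Put

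$$S=\{s:\text{direction }s\text{ is irrational and }V_s\not\equiv0\}.$$

Under (H1) we have $1\in S$. Fix a rational $\delta_0>0$ that is less than half of $\omega$, of every nonzero $W_s(i)$, and of every nonzero $|\chi_sV_s(i)|$. All these choices depend only on the geometry.

**Construction 1.** The input is a count or moment instance, with $L$ sufficiently large.

**Positions.** Put $|g_0|:=1$. For $t=1,\dots,m$, obtain $g_t$ from Lemma 2.4 with $\delta=L^{-2}$ and $\Lambda=\lceil L^2|g_{t-1}|\rceil$. Then $|g_t|\le L^{O(1)}$. The number $\gamma_t:=\langle g_t,\nu_t\rangle$ is nonzero exactly when direction $t$ is irrational. For $a\in\mathcal A:=\{-L,\dots,L\}^m$, define the pixel

$$P(a)=p_0+\sum_{t=1}^m\big(a_tg_t+\operatorname{sgn}(a_t)h_t\big).$$

On an $s$-line $\ell$ of $\mathcal A$ we can write

$$\langle P(a)-p_0,\nu_s\rangle=k(\ell)+\xi(\ell)+\chi_s\operatorname{sgn}a_s+\gamma_sa_s, \tag{7}$$

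where $k(\ell)\in\mathbb Z$ and $|\xi(\ell)|+|\chi_s|+L|\gamma_s|\le\beta/2+m/L\le\beta$.

The *block* of $\ell$ is the set of rays $(s,k(\ell)+i)$ with $W_s(i)>0$. By (4) and (5), these are exactly the rays of direction $s$ that meet $P(a)$, for every $a\in\ell$.

**Reflection.** Let $S'=S$ for a count instance and $S'=S\setminus\{1\}$ for a moment instance. Suppose that the fixed coordinates of an $s$-line $\ell$ of $\mathcal A$ arise from those of an $s$-line $\ell^+$ of $[L]^m$ by changing some signs, possibly none, at indices in $S'$. Give $\ell$ the triple

$$(\hat\kappa,\hat\sigma,\hat\mu)=\begin{cases}(2\kappa(\ell^+),\,0,\,0),&s\in S',\\(\kappa(\ell^+),\,\kappa(\ell^+),\,\mu(\ell^+)),&s\notin S',\end{cases}$$

where $\mu(\ell^+)=0$ if no moment is prescribed. All other lines receive $(0,0,0)$.

**Data.** On the block of $\ell$, put

$$b_{(s,k(\ell)+i)}=\hat\kappa W_s(i)+\big(\hat\kappa\,\xi(\ell)+\hat\sigma\chi_s+\hat\mu\gamma_s\big)V_s(i). \tag{8}$$

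Put $b=0$ outside the blocks. Let $K$ be the sum of $\hat\kappa$ over all $1$-lines.

**Remark 1.** The directions in $S$ record first moments, which would reveal information about the unknown solution. The reflections cancel the unwanted moments. The vectors $h_t$ allow the mirror copies to be told apart at constant precision.

### 3.2. Analysis of the construction.

We first check that the blocks intersect in the same pattern as the lines of the array.

**Lemma 3.2.** For sufficiently large $L$ the following hold.

1. If $|\langle P(a)-P(a'),\nu_s\rangle|\le2D$, then $a$ and $a'$ lie on the same $s$-line.
2. Suppose that, for every $s$, a pixel $p$ is met by a ray from the block of an $s$-line $\ell_s$. Then $\ell_1,\dots,\ell_m$ have a common point $a$, and $p-P(a)\in\mathcal V\cup\{0\}$.

*Proof.* For $s\ne t$ the vectors $\nu_s,\nu_t$ are independent, while $|\langle g_t,\nu_t\rangle|\le1$ and $|g_t|\ge L^2$. Hence $|\langle g_t,\nu_s\rangle|\ge c_0|g_t|$ for a constant $c_0>0$. The terms of $P(a)$ with index below $t$, and all the $h$-terms, have total length $O(|g_t|/L)$.

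For item 1, suppose that $t\ne s$ is the largest index with $a_t\ne a'_t$. The $s$-th coordinate contributes at most $2\beta$ to the inner product. Thus

$$\langle P(a)-P(a'),\nu_s\rangle=(a_t-a'_t)\langle g_t,\nu_s\rangle+O(|g_t|/L),$$

whose modulus exceeds $2D$ for large $L$.

For item 2, suppose that there is no common point. Let $t$ be the largest index such that two lines $\ell_s,\ell_{s'}$ with $s,s'\ne t$ have different $t$-th coordinates. We can choose $a\in\ell_s$, $a'\in\ell_{s'}$ and $a''\in\ell_t$ that agree in all coordinates above $t$ and satisfy $a''_t=a_t$.

Then $P(a'')-P(a)=O(|g_t|/L)$. Lemma 2.2(1), applied in directions $s$ and $t$, gives $p-P(a)=O(|g_t|/L)$. Therefore

$$\langle p-P(a'),\nu_{s'}\rangle=(a_t-a'_t)\langle g_t,\nu_{s'}\rangle+O(|g_t|/L).$$

This contradicts Lemma 2.2(1) in direction $s'$.

So a common point $a$ exists. The vector $v=p-P(a)$ satisfies $|\langle v,\nu_s\rangle|\le D$ for all $s$. Suppose $v\neq0$. Under (H1), $\langle v,\nu_1\rangle\ne0$ by irrationality. Under (H2), the pixels $p$ and $P(a)$ share an axial ray, so $\langle v,\nu_2\rangle=0$, and again $\langle v,\nu_1\rangle\ne0$. ∎

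By item 1, distinct lines have disjoint blocks and $P$ is injective. In particular, (8) is well defined.

**Theorem 3.3.** There is an integer $c$ such that, for all sufficiently large $L$ and all even $N\ge L^c$, Construction 1 runs in time polynomial in $N$, gives $K\le L^c$, and has the following properties.

1. If the instance is solvable, then (1) has a solution with exactly $K$ ones.
2. For an unsolvable count instance, every binary $u$ satisfies $\|Mu-b\|_\infty>\delta_0$.
3. For an unsolvable moment instance, every binary $u$ satisfies $\|Mu-b\|_\infty>L^{-c}$.

*Proof.* We have $|P(a)|\le L^{O(1)}$, so for large $c$ all these pixels lie in the image. The bounds on $K$ and on the running time follow from the construction.

Let $Y\subseteq\mathcal A$. By (5) and (7), the data of the image with support $P(Y)$ are given by (8), with the triple of each $s$-line $\ell$ replaced by

$$\Big(|Y\cap\ell|,\ \sum_{a\in Y\cap\ell}\operatorname{sgn}a_s,\ \sum_{a\in Y\cap\ell}a_s\Big). \tag{9}$$

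For $s\notin S$ only the first entry matters, because $V_s=0$ or $\chi_s=\gamma_s=0$.

To prove item 1, let $Y$ be the union of all reflections of a solution in the coordinates from $S'$. Then (9) equals the prescribed triple for $s\in S$, and has the prescribed first entry for all $s$. Also $|Y|=K$.

For the other items, let $u$ be binary with $\|Mu-b\|_\infty\le\delta_0$, and put $Y=\{a:u_{P(a)}=1\}$. Since $|\hat\sigma|\le\hat\kappa\le6$ and $|\hat\mu|\le\hat\kappa L$, (4) gives

$$|b_{(s,k(\ell)+i)}-\hat\kappa W_s(i)|\le0.06\min\{W_s(i),\omega\}. \tag{10}$$

We shall use the following observation twice.

$(*)$ *If all occupied pixels met by some ray in the block of $\ell$ belong to $P(Y)$, then $|Y\cap\ell|=\hat\kappa$.*

Indeed, put $W=W_s(i)$ for this ray. Its value is a sum of $|Y\cap\ell|$ terms from $[0.99W,1.01W]$. By (10) and the choice of $\delta_0$, the value is within $0.56W$ of $\hat\kappa W$. As $\hat\kappa\le6$, there are exactly $\hat\kappa$ terms.

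**Step 1: the counts on $1$-lines are correct.** Let $p$ be an occupied pixel. In each direction some ray meets it with length at least $\omega>\delta_0$. Such a ray has a positive datum, so it lies in a block. By Lemma 3.2(2), $p=P(a)+v$ with $v\in\mathcal V\cup\{0\}$.

Suppose that $p$ is met by the ray $(1,k(\ell)+j_0)$ of a $1$-line $\ell$. Lemmas 2.2(1) and 3.2(1) give $a\in\ell$. The value of $Mu$ on this ray is at most $6.56\,W_1(j_0)$, so (6) forces $v=0$. Thus $(*)$ applies to every $1$-line.

**Step 2: the support of $u$ is $P(Y)$.** Suppose that another pixel is occupied. Some ray of direction $1$ meets it with length at least $\omega$, and this ray lies in a block. By Step 1, (4) and (10), the pixels of $P(Y)$ already supply its datum up to an error of $0.12\,\omega$. The residual on this ray is then at least $0.88\,\omega>\delta_0$, a contradiction.

Now $(*)$ shows that all counts are correct.

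**Step 3: the sign sums are correct for $s\in S$.** Choose $i$ with $V_s(i)\ne0$. For an $s$-line $\ell$, let $e_1,e_2\in\mathbb Z$ be the differences between the last two entries of (9) and $\hat\sigma,\hat\mu$. Then

$$(Mu-b)_{(s,k(\ell)+i)}=V_s(i)(\chi_se_1+\gamma_se_2). \tag{11}$$

For large $L$ we have $|\gamma_se_2|\le12/L<|\chi_s|/2$. If $e_1\neq0$, the modulus of (11) would exceed $\delta_0$. So $e_1=0$.

**Step 4: recovering a solution.** Every line through a point $a\in Y$ has $\hat\kappa>0$. Since $m\ge2$, this implies $a_t\ne0$ for all $t$, and $a_t>0$ for $t\notin S'$.

Put $X=Y\cap[L]^m$, and consider an $s$-line $\ell$ with positive fixed coordinates. If $s\notin S'$, all $\kappa(\ell^+)$ points of $Y\cap\ell$ lie in $X$. If $s\in S'$, exactly half of its $2\kappa(\ell^+)$ points do, by Step 3. So $X$ has the prescribed counts, which proves item 2.

For a moment instance we have $1\in S\setminus S'$. If $X$ violates a prescribed moment, then (11) gives a residual of modulus at least $|V_1(j_0)\gamma_1|$. By Liouville's inequality we can choose $c$ so that $L^{-c}<\min\{\delta_0,|V_1(j_0)\gamma_1|\}$. This proves item 3. ∎

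## 4. Complexity theorems.

We now need hard array problems. The first part of the next lemma is known in substance [9, 12]. We give a short proof using the usual switching boxes, because we need bounded counts in every dimension.

**Lemma 4.1.** With $L$ given in unary, solvability is NP-hard for count instances when $m\ge3$, and for moment instances when $m=2$.

*Proof.* **Case 1: $m\ge3$.** Take a formula as in Lemma 2.5(1), with $r$ variables.

Variable $i$ *owns* the labels $2i-1,2i$ and has the box $\{2i-1,2i\}^m$. Associate the two parity classes of the vertices of this box with the two literals of the variable. Clause $j$ owns the label $2r+j$ and has the point $z_j=(2r+j,\dots,2r+j)$.

For each occurrence of a literal in a clause $j$, choose a vertex $v$ in the class of that literal. Use no vertex twice, which is possible because $2^{m-1}\ge4$. The *wire* of the occurrence is the box $\prod_t\{v_t,2r+j\}$, with opposite corners $v$ and $z_j$.

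Give count $2$ to the lines through clause points. Give count $1$ to all other lines that contain an edge of a variable box or a wire. The remaining lines have count $0$.

Consider a point all of whose lines have positive count. Since $m\ge3$, any two of its coordinates are fixed on a common line. So its labels have at most one variable owner and at most one clause owner. If both kinds occur, then the variable occurs in the clause, and each variable coordinate agrees with the corresponding vertex $v$. Hence a solution uses only vertices of variable boxes and wires. Write $x(\cdot)$ for its indicator.

A wire with its two corners removed is connected, again because $m\ge3$. Each remaining edge lies on a line of count $1$ that contains no other usable point. So there is $y\in\{0,1\}$ such that these vertices have value $y$ at odd distance from $v$, and $1-y$ at even distance.

For a vertex $v$ of a variable box, put $U(v)=x(v)+y$ if a wire with state $y$ is attached at $v$, and $U(v)=x(v)$ otherwise. The lines of the box say exactly that $U(v)+U(v')=1$ on each edge. Thus $U$ is the indicator of one parity class, whose literal we declare true. A wire can have $y=1$ only if its literal is true.

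Each line through $z_j$ says that $x(z_j)+y_1'+y_2'+y_3'=2$. Here $y_i'$ is the state $y_i$ of the $i$-th wire if $m$ is even, and $1-y_i$ if $m$ is odd. This equation can be satisfied exactly when $y_1,y_2,y_3$ are not all equal. So a solution yields a satisfying assignment.

Conversely, given a satisfying assignment, set $y=1$ for exactly one true literal in each clause and $y=0$ on the other wires. The equations above then determine binary values at the remaining vertices.

**Case 2: $m=2$.** Take integers $c_1,\dots,c_{3r}$ as in Lemma 2.5(2), and let $L\ge rB$. Give the lines $a_1=c_i$ count $1$. Give the lines $a_2=j$, for $1\le j\le r$, count $3$ and moment $B$. All other data are zero. A solution is precisely a partition into triples of sum $B$. ∎

**Theorem 4.2.** Fix a geometry that has $m\ge2$ and satisfies (H1), or has $m\ge3$ and satisfies (H2). Fix $\varepsilon\in(0,1)$ and put

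$$\tau(N)=\begin{cases}N^{-\varepsilon},&m=2,\\ \delta_0,&m\ge3.\end{cases}$$

Given $N$, $b$ and an integer $K\le N^\varepsilon$, it is NP-hard to distinguish the following cases:

- (1) has a solution with exactly $K$ ones;
- every binary image $u$ satisfies $\|Mu-b\|_\infty>\tau(N)$.

*Proof.* Start from Lemma 4.1, enlarging $L$ with zero counts if necessary. Apply Theorem 3.3 with $N=2L^{\lceil c/\varepsilon\rceil}$. Then $N$ is polynomial in $L$, and we have $K\le L^c\le N^\varepsilon$ and $N^{-\varepsilon}\le L^{-c}$. ∎

**Lemma 4.3.** Problem (1) is solvable in polynomial time if $m=1$, or if $m=2$ and both angles are multiples of $\pi/4$.

*Proof.* Let $m=1$. Process the pixels in increasing order of $\langle p,\nu_1\rangle$. Call a ray *open* if it meets both a processed and an unprocessed pixel. By (3), at most $D+1$ rays are open at any time.

Since $T_1$ is piecewise affine, each entry of $M$ is an integer combination of a fixed finite list of numbers, with coefficients $O(N)$. Hence a partial sum along a ray has only $N^{O(1)}$ possible values. Dynamic programming over the partial sums of the open rays therefore has polynomially many states. Each datum is checked when the last pixel on its ray is processed.

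Now let $m=2$. An axial projection gives all row sums or all column sums. For the angle $\pi/4$, let $Z_k$ be the sum of $u_p$ over $p_1+p_2=k$. A ray $x_1+x_2=k+\xi$, with $k\in\mathbb Z$ and $0\le\xi<1$, measures

$$\sqrt2\,\big(\xi Z_k+(1-\xi)Z_{k-1}\big).$$

If $\xi$ is irrational, this value determines both integers. Consecutive rays differ by the irrational number $\sqrt2d$ in $x_1+x_2$, so at most one ray has rational $\xi$. Every diagonal is met by a ray. Thus at most $(N+1)^2$ vectors of diagonal sums fit the data, and they can be listed in polynomial time. The angle $3\pi/4$ is symmetric.

For each pair of candidate vectors, regard every pixel as an edge joining its two lines. We need a subgraph of this bipartite graph with prescribed degrees, which is a maximum flow problem [8]. ∎

**Theorem 4.4.** Fix a geometry whose angles are rational multiples of $\pi$. If $m=1$, or if $m=2$ and both angles are multiples of $\pi/4$, then (1) is solvable in polynomial time. In every other case, deciding whether (1) has a solution is NP-complete, and the conclusion of Theorem 4.2 holds.

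*Proof.* The first statement is Lemma 4.3. If some angle is not a multiple of $\pi/4$, then (H1) holds after renumbering, by Lemma 2.3(4). In the remaining cases we have at least three of the four angles $0,\pi/4,\pi/2,3\pi/4$. They include a diagonal and an axial direction, so (H2) holds after renumbering. Now apply Theorem 4.2. ∎

## 5. Application to the relaxed CQ algorithm.

### 5.1. The accuracy that is attained.

Describe the sets in (2) by the functions $\operatorname{dist}(\cdot,C)$ and $\|\cdot-b\|$, and put $f(x)=\frac12\|Mx-b\|^2$. Algorithm 1 of [10], with $x^0=x^1=0$ and constant $\rho\in(0,4)$, becomes

$$w^k=x^k+\alpha_k(x^k-x^{k-1}),\qquad v^k=w^k-\rho\frac{f(w^k)}{\eta_k^2}\nabla f(w^k),\qquad x^{k+1}=P_{C_k}v^k. \tag{12}$$

Here $\eta_k=\max\{1,\|\nabla f(w^k)\|\}$. The inertial parameters satisfy $0\le\alpha_k\le\theta<1$ and $\alpha_k\|x^k-x^{k-1}\|^2\le\epsilon_k$, where $\sum\epsilon_k<\infty$. The set $C_k\supseteq C$ is a half-space or the whole space, and $\operatorname{dist}(w^k,C_k)=\operatorname{dist}(w^k,C)$. Constants may now also depend on $\rho$, $\theta$ and $\sum\epsilon_k$.

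The following rounding argument is due to Beck and Fiala [4]; see [3] for its use in tomography.

**Lemma 5.1.** From $x\in[0,1]^n$ one can compute, with polynomially many arithmetic operations, a binary $u$ with $\|M(u-x)\|_\infty\le\Delta$.

*Proof.* Call a ray *heavy* if its total length in the currently fractional pixels exceeds $\Delta$. By Lemma 2.2(3), there are fewer heavy rays than fractional pixels, as long as any such pixels remain. So we can move the fractional coordinates, keeping the values of all heavy rays fixed, until one more coordinate reaches $0$ or $1$. Freeze it and repeat. Once a ray is no longer heavy, its value changes by at most $\Delta$ in total. ∎

**Theorem 5.2.** Fix any geometry, and suppose that (2) is solvable. Among the first $O(N^6)$ points $w^k$ of (12), there is one whose projection $\bar w$ onto $[0,1]^n$ satisfies $\|M\bar w-b\|\le1$. Rounding $\bar w$ gives a binary image $u$ with

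$$\|Mu-b\|_\infty\le\sqrt2\,m\lceil1/d\rceil+1.$$

*Proof.* Let $z$ solve (2), and put

$$\phi_k=\|x^k-z\|^2,\qquad E_k=\rho(4-\rho)\frac{f(w^k)^2}{\eta_k^2}+\|x^{k+1}-v^k\|^2.$$

We argue as in [10, Section 3.2]. The identity $\langle\nabla f(w^k),w^k-z\rangle=2f(w^k)$ and the projection inequality give

$$\phi_{k+1}\le\|w^k-z\|^2-E_k\le\phi_k+\alpha_k(\phi_k-\phi_{k-1})+2\epsilon_k-E_k.$$

Hence $[\phi_{k+1}-\phi_k]_+\le\theta[\phi_k-\phi_{k-1}]_++2\epsilon_k$, and these positive parts have sum $O(1)$. Since $\phi_0=\phi_1\le N^2$, it follows that $\sup_k\phi_k=O(N^2)$ and $\sum_kE_k=O(N^2)$.

The row sums of $M$ are at most $\sqrt2N$ and its column sums are at most $\Delta$. So $\|M\|^2=O(N)$ and $\eta_k=O(N^2)$. Among the first $J$ indices, one has $E_k=O(N^2/J)$. For this index,

$$f(w^k)=O(N^3/\sqrt J),\qquad\operatorname{dist}(w^k,C)\le\|w^k-v^k\|+\|v^k-x^{k+1}\|=O(N/\sqrt J).$$

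Since $\|\bar w-w^k\|\le\operatorname{dist}(w^k,C)$, a sufficiently large multiple $J$ of $N^6$ gives $\|M\bar w-b\|\le1$. Lemma 5.1 completes the proof. ∎

### 5.2. The accuracy that cannot be attained.

**Corollary 5.3.** Assume P $\ne$ NP, and let the geometry, $\varepsilon$ and $\tau(N)$ be as in Theorem 4.2. No polynomial-time algorithm, given the data $b=Mu^*$ of a binary image and the number $K=\|u^*\|_1\le N^\varepsilon$, always returns a binary $u$ with $\|Mu-b\|_\infty\le\tau(N)$.

*Proof.* Run such an algorithm, with its time bound enforced, on the instances built for Theorem 4.2. Accept if it returns a binary image with residual at most $\delta_0$ when $m\ge3$, or at most $L^{-c}$ when $m=2$. By Theorem 3.3, this decides the NP-hard problems of Lemma 4.1. ∎

## Conclusions.

For fixed angles in $\pi\mathbb Q$ and a fixed rational spacing of at most one pixel, we have classified the complexity of the binary problem considered in [10]. Two projections already make it NP-complete, unless both angles are multiples of $45^\circ$.

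Assume P $\neq$ NP. With three or more projections, no polynomial-time method improves the worst-case ray error of the rounded relaxed CQ algorithm by more than a factor depending only on the geometry. In the hard two-projection cases, none improves it by a power of $N$.

These are worst-case statements about the tomographic application of [10], and they do not predict performance on typical images. We leave open whether a constant error is already hard to reach with two projections. We also do not classify geometries in which all slopes are rational but some angle is not a multiple of $45^\circ$, or in which the spacing varies with $N$.
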